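# Fishing in Congested Waters: Short Proofs by Counting Fishermen

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When several nations can reach the same waters at the same operating cost, a quota fixes how many boats may sail but not where they go. Perry (2021) models this in two stages. States choose quotas and levels of monitoring, controls, and surveillance (MCS). Each fisherman then works wherever his rent is highest, legally or not.

Perry's main result has three parts, his Theorems 1 through 3. The fishermen's subgame always has an equilibrium. All its equilibria give the states the same utilities. When each state owns one fishery, no state gains from MCS. The original proofs use, respectively, a continuous filling algorithm, a recursion through the fisherman types, and a case analysis in which replacement quotas are issued.

This paper shows that the second and third parts are cases of one statement: *weakly lowering the costs of a single fisherman type cannot lower that type's rent*. Leaving the costs unchanged gives uniqueness, and removing the MCS penalty gives the non-use of MCS. The statement follows from two one-line inequalities and a head count. Existence takes a further few lines by a classical method. No outside result is used except that a continuous function attains its maximum on a nonempty compact set.

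The MCS theorem is obtained in a stronger form, since the state need not adjust its quota when it abandons MCS. An example shows that its one-fishery assumption cannot be dropped. The same count also gives Perry's supplementary Theorem 4, provided legal quotas are positive and "equilibrium" there means a strict equilibrium without encroachment.

Section 2 reviews earlier work and identifies what is borrowed. Section 3 sets out the game and the main results. Section 4 gives the examples and Theorem 4, and Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

The subgame is a nonatomic congestion game in which each agent picks one resource. Beckmann, McGuire, and Winsten (1956) obtained equilibria of traffic models by optimizing a potential, and Dafermos (1972) treated several classes of users. The existence proof below is the potential method written out for this game, and no novelty is claimed for it. Concavity of the potential also gives the standard proof of uniqueness, which passes from a variational inequality to loads and then to payoffs. That reasoning cannot give the MCS theorem, because it applies equally to the network of Braess (1968), where a cost reduction hurts every user.

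Uniqueness in single-resource games with heterogeneous agents was established by Milchtaich (2000) and Konishi (2004), so Perry's Theorem 2 is essentially a special case of their work. Counting the agents who use the options that have become more crowded is a familiar device in this literature, and it is borrowed here. Bhattacharya and Makiranta (2026) use it, in a model without ties, both for uniqueness and to show that raising an option's price cannot raise its share.

The closest comparison results are of two kinds. Fujishige et al. (2017, Lemma 3.2) use polymatroid exchange to show that, in matroid congestion games, a cost reduction common to all users raises no resource's equilibrium cost. Acemoglu et al. (2018) show that giving one type more routes cannot hurt it, on a class of networks that includes parallel links. Abandoning MCS is a finite cost reduction for one type only, and Lemma 1 below is the corresponding variant of these results. The contribution of this paper is a direct proof of that variant, and the observation that it replaces both the uniqueness argument and the MCS argument. The count also covers foreign fishermen displaced by the change, whom Perry's proof of Theorem 3 does not track.

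## 3. The Congested Environment Fishing Game

There are finitely many players, each owning finitely many fisheries. A fisherman has *type* $t$ if he is licensed for fishery $t$, and he belongs to the player who owns it. Player $k$ chooses a quota $F_t\ge0$ for each of its types and an MCS level $m_k\ge0$.

Let $f_{st}$ be the effort of type $t$ in fishery $s$, which is Perry's $F_{ij,kl}$, and let $E_s=\sum_t f_{st}$. Steady-state biomass is $x_s=Z_s(1-q_sE_s/r_s)$, with carrying capacity $Z_s$, catchability $q_s$, and growth rate $r_s$. At price $p_s$, a unit of effort earns the revenue

$$R_s=p_sq_sx_s=A_s-b_sE_s,\qquad A_s=p_sq_sZ_s,\quad b_s=p_sq_s^2Z_s/r_s\ge0. \tag{1}$$

If type $t$ belongs to player $k$ and fishery $s$ to player $i$, the cost of that unit is

$$c_{st}=\begin{cases}c_k,& s=t,\\ c_k+\beta_kP_i+\beta_m m_k,& s\ne t.\end{cases} \tag{2}$$

Here $c_k$ is the baseline cost, $P_i$ is the patrol level, and $\beta_k,\beta_m\ge0$ measure deterrence. Player $k$'s utility $u_k$ is the total rent $\sum f_{st}(R_s-c_{st})$ of its fishermen, less the MCS expenditure $a_1m_k^{a_2}$, where $a_1\ge0$ and $a_2>0$.

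### *3.1. The Fishermen's Subgame*

Treat staying in port as one more site, $s=0$, with $A_0=b_0=c_{0t}=0$. An *allocation* is an array $f\ge0$ with $\sum_s f_{st}=F_t$ for every $t$, the sum including the port. The best rent available to type $t$ is $v_t=\max_s(R_s-c_{st})$. An allocation is a *subgame equilibrium* (SGE) if everyone earns his best rent:

$$R_s\le v_t+c_{st}\ \text{ for all } s,t,\quad\text{with equality whenever } f_{st}>0. \tag{3}$$

At a fishery, the equality is Perry's constraint (5c): the rent is nonnegative and no other fishery pays more. At the port it is his constraint (5d): quota is unused only if no fishery pays a positive rent. In an SGE, therefore,

$$u_k=\sum_{t\text{ belonging to }k}F_tv_t-a_1m_k^{a_2}. \tag{4}$$

These are the definitions used in Perry's proofs. His displayed formulas omit the effort weights from the utility, print the quota constraint as strict, and encode "positive" as "at least .0001" for computation. His proofs use none of these conventions.

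**Theorem 1. Existence.**

For all parameters, quotas, and MCS levels, an SGE exists.

*Proof.* Given in Appendix A.1.

The next lemma compares two subgames. In it, $A_s$ and $c_{st}$ may be any real numbers, and primes mark the quantities of the second subgame.

**Lemma 1. A type is not hurt by a fall in its own costs.**

Let $\tau$ be a type with $F_\tau>0$. Take two subgames with the same quotas and slopes $b_s$, such that for every site $s$,

$$A'_s\ge A_s,\qquad c'_{s\tau}\le c_{s\tau},\qquad c'_{st}=c_{st}\ \text{ for } t\ne\tau.$$

Then $v'_\tau\ge v_\tau$ for every SGE $f$ of the first subgame and every SGE $f'$ of the second.

*Proof.* Given in Appendix A.2.

Only Theorem 4 will use the freedom to take $A'\ne A$.

**Theorem 2. Uniqueness of utilities.**

For all parameters, quotas, and MCS levels, each player has the same utility in every SGE.

*Proof.* Given in Appendix A.3.

### *3.2. Optimality of $m_k=0$*

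Fix the strategies of all players other than $k$. When $k$ owns one fishery, Theorems 1 and 2 make its utility a well-defined function $u_k(F_k,m_k)$.

**Theorem 3. MCS does not pay with one fishery per player.**

Suppose each player owns one fishery. For any strategies of the other players and all $F_k,m_k\ge0$,

$$u_k(F_k,0)\ \ge\ u_k(F_k,m_k)+a_1m_k^{a_2}.$$

Thus positive MCS is never better than none, and it is strictly worse if $a_1>0$.

*Proof.* Given in Appendix A.4.

## 4. Examples

The examples specify $A_s$ and $b_s$ directly. Any positive values arise from (1) by taking $p_s=q_s=1$, $Z_s=A_s$, and $r_s=A_s/b_s$. Nothing in this section is needed for Theorems 1 through 3.

### *4.1. Example 1: One Fishery per Player*

Blue owns a fishery with $A=3$ and Red owns one with $A=5$. All slopes, quotas, and baseline costs equal 1, as does $\beta_m$, and all patrol penalties $\beta_kP_i$ equal $1/2$. If Blue uses MCS level $m\in[0,3/2]$, there is an SGE in which Blue effort $3/4-m/2$ enters Red's waters and everyone else fishes at home. The rents are

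$$v_B=7/4-m/2,\qquad v_R=9/4+m/2.$$

Blue's monitoring transfers rent to Red. In particular, a cost reduction for $\tau$ can hurt the other types in Lemma 1.

### *4.2. Example 2: Two Fisheries per Player*

Perry reports that Theorem 3 appears, experimentally, to extend to several fisheries per player. He also notes that an isolated state can use MCS to keep its own fleets apart. The latter effect defeats the extension when patrols are strong enough.

Let Blue and Red each own two fisheries, with $A=5$ and $A=3$. All slopes and baseline costs equal 1, and

$$\beta_B=1,\quad \beta_R=20,\quad P_B=1/2,\quad P_R=10,\quad \beta_m=1,\quad a_1=1/10,\quad a_2=1.$$

Crossing the border costs at least 10, so nobody does so in any SGE. Number Blue's fisheries 1 and 2, the richer first. With quotas $(2,1)$ and $m_B=1/2$, Blue's fishermen earn rents 2 and 1 where they are licensed, and switching costs 1. They are content to stay, so $u_B=5-1/20=4.95$.

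With $m_B=0$ and any quotas,

$$u_B\le E_1(4-E_1)+E_2(2-E_2)=5-(E_1-2)^2-(E_2-1)^2.$$

If $E_2=0$, this is at most 4. If $E_2>0$, then (3) forces $R_1-R_2\le1/2$, that is, $(E_1-2)-(E_2-1)\ge1/2$. The two squares then sum to at least $1/8$, so $u_B\le4.875$. Every Blue strategy without MCS is therefore strictly dominated.

### *4.3. The Legal Optimum as an Equilibrium*

Suppose there are at least two players, each owning one fishery with $b_k>0$ and $A_k>c_k$. Without encroachment, player $k$ would maximize $F(A_k-c_k-b_kF)$. The resulting legal quota, rent, revenue, and utility are

$$F_k^*=\frac{A_k-c_k}{2b_k},\qquad v_k^*=b_kF_k^*,\qquad R_k^*=c_k+v_k^*,\qquad u_k^*=F_k^*v_k^*.$$

Let $g_k=\min_{i\ne k}(R_k^*-R_i^*+\beta_kP_i)$ be the margin by which $k$'s fishermen prefer home to the best foreign fishery. Let $U_k(F)$ be $k$'s utility from quota $F$ when the others issue their legal quotas and nobody uses MCS.

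Call the legal optimum a *strict equilibrium* if two things hold at the legal quotas with no MCS. First, everyone fishing at home is an SGE. Second, any player who alone changes its quota loses utility, whatever MCS it chooses. This reading matches the strict inequalities in Perry's Theorem 4 and his use of $u_k^*$ as the benchmark. No claim is made for other readings.

**Theorem 4. When the legal optimum is a strict equilibrium.**

Under the assumptions of this subsection, the legal optimum is a strict equilibrium if and only if both conditions below hold for every $k$.

**Condition 1.** $g_k>0$.

**Condition 2.** $U_k(F)<u_k^*$ for all $F\ge F_k^*+g_k/b_k$.

*Proof.* Given in Appendix A.5.

The half-line in Condition 2 is the union of the intervals in Perry's Condition 2. His piecewise formulas for $U_k$, and the open-access assumption that supports them, are neither needed nor rederived here.

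## 5. Conclusion and Future Work

Uniqueness of utilities and, with one fishery per player, the non-use of MCS both follow from one count. That count uses only the fact that revenue does not rise with effort. Theorems 1 through 3 therefore hold for any continuous nonincreasing revenue functions $R_s(E_s)$, once $A_sE_s-b_sE_s^2/2$ in Appendix A.1 is replaced by $\int_0^{E_s}R_s(e)\,de$. Example 2 leaves a natural question for future work: with several fisheries per player, how permeable must the borders be before states abandon MCS?

## Appendix A. Proofs of Lemma 1 and Theorems 1 through 4

### *A.1. Proof of Theorem 1*

The allocations form a nonempty compact set, so one of them maximizes

$$\Phi(f)=\sum_s\left(A_sE_s-\tfrac12b_sE_s^2\right)-\sum_{s,t}c_{st}f_{st}.$$

The partial derivative $\partial\Phi/\partial f_{st}$ is the rent $R_s-c_{st}$. If $f_{st}>0$ at the maximizer and another site paid type $t$ a higher rent, moving a little effort there would increase $\Phi$. Hence the maximizer satisfies (3). ∎

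### *A.2. Proof of Lemma 1*

Define the depleted sites and the losing types by

$$D=\{s:R'_s<R_s\},\qquad L=\{t:v'_t<v_t\},$$

and suppose that $\tau\in L$. Two facts follow from (3).

*Under $f$, every loser is in $D$.* If $t\in L$ and $f_{st}>0$, then

$$R'_s\le v'_t+c'_{st}<v_t+c_{st}=R_s.$$

*Under $f'$, only losers are in $D$.* If $t\notin L$ and $f'_{st}>0$, then $t\ne\tau$, so its costs are unchanged and

$$R'_s=v'_t+c_{st}\ge v_t+c_{st}\ge R_s.$$

Counting the effort in $D$ gives

$$\sum_{s\in D}E'_s\ \le\ \sum_{t\in L}F_t\ \le\ \sum_{s\in D}E_s.$$

But $D$ is nonempty, by the first fact and $F_\tau>0$. Moreover $E'_s>E_s$ at every site in $D$, because with $A'_s\ge A_s$ revenue can fall only if effort rises. This is a contradiction. ∎

### *A.3. Proof of Theorem 2*

Apply Lemma 1, in both orders, to two SGEs of the same subgame. It gives $v_t=v'_t$ whenever $F_t>0$, so the utilities (4) agree. ∎

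### *A.4. Proof of Theorem 3*

Player $k$ has a single type. By (2), replacing $m_k$ with 0 weakly lowers that type's costs and changes nothing else in the subgame. By Lemma 1, $F_kv_k$ does not fall (trivially so if $F_k=0$). In (4), the expenditure $a_1m_k^{a_2}$ is saved. ∎

### *A.5. Proof of Theorem 4*

*Sufficiency.* By Condition 1 and $v_k^*>0$, everyone fishing at home is an SGE at the legal quotas. By Theorem 3, only deviations without MCS need checking. A zero quota earns $0<u_k^*$, and Condition 2 covers large quotas. So let $0<F<F_k^*+g_k/b_k$ with $F\ne F_k^*$, and put $w=A_k-c_k-b_kF$. Since $Fw<u_k^*$, it suffices to show that $v_k\le\max(w,0)$.

If $F>F_k^*$, place effort $\min(F,2F_k^*)$ of type $k$ at home and the rest in port, and keep all other types at home. Revenue in fishery $k$ falls by less than $g_k$, and the other revenues are unchanged. This is therefore an SGE, with $v_k=\max(w,0)$.

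If $F<F_k^*$, form an auxiliary subgame by raising $A_i$ by $\delta=w-v_k^*>0$ in every fishery $i\ne k$. With everyone at home, every fishery's revenue is $\delta$ above its legal value. This is an SGE of the auxiliary subgame in which type $k$ earns $w$. Lemma 1 gives $v_k\le w$ in the actual subgame.

*Necessity.* Since fishing at home is an SGE, every $g_k\ge0$. Suppose $g_k=0$, with the minimum attained at fishery $i$. For $0<z\le\min_t v_t^*$, let player $k$ issue $F=F_k^*+z/b_k+z/b_i$. Form an auxiliary subgame by lowering $A_j$ by $z$ in every fishery $j\notin\{k,i\}$.

Send effort $z/b_i$ of type $k$ to fishery $i$ and keep everyone else at home. Every fishery's revenue is then $z$ below its legal value, so this is an SGE of the auxiliary subgame. Lemma 1, with the actual subgame as the primed one, gives

$$U_k(F)\ \ge\ F\,(v_k^*-z)=u_k^*+\frac{v_k^*}{b_i}z-\left(\frac1{b_k}+\frac1{b_i}\right)z^2.$$

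This exceeds $u_k^*$ for small $z$, a contradiction. Hence Condition 1 holds. Condition 2 then concerns only quotas $F\ne F_k^*$, so it follows from strictness. ∎

## References

Acemoglu, D., A. Makhdoumi, A. Malekian, and A. Ozdaglar. 2018. "Informational Braess' Paradox: The Effect of Information on Traffic Congestion." *Operations Research* 66 (4). arXiv:1601.02039.

Beckmann, M., C. B. McGuire, and C. B. Winsten. 1956. *Studies in the Economics of Transportation*. Yale University Press.

Bhattacharya, D., and M. Makiranta. 2026. "Discrete Choice under Congestion: Equilibrium and Welfare." arXiv:2611.07787.

Braess, D. 1968. "Über ein Paradoxon aus der Verkehrsplanung." *Unternehmensforschung* 12.

Dafermos, S. C. 1972. "The Traffic Assignment Problem for Multiclass-User Transportation Networks." *Transportation Science* 6 (1).

Fujishige, S., M. X. Goemans, T. Harks, B. Peis, and R. Zenklusen. 2017. "Matroids Are Immune to Braess' Paradox." *Mathematics of Operations Research* 42 (3). arXiv:1504.07545.

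Konishi, H. 2004. "Uniqueness of User Equilibrium in Transportation Networks with Heterogeneous Commuters." *Transportation Science* 38 (3).

Milchtaich, I. 2000. "Generic Uniqueness of Equilibrium in Large Crowding Games." *Mathematics of Operations Research* 25 (3).

Perry, M. 2021. "Fisheries Management in Congested Waters: A Game-Theoretic Assessment of the East China Sea." arXiv:2110.13966.
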